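\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\qd}{\dot{\q}}
\newcommand{\qdd}{\ddot{\q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mxi}{\boldsymbol{\xi}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
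\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Geometric Fabrics Can Escape Local Minima:\\ Optimal Descent under Weak Linear Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A geometric fabric bends a robot's paths without doing work. When it is forced by a potential and damped, the robot settles where the gradient vanishes, which may be far from the goal. The fabric has no memory and is not told the potential, so choosing among local minima would seem to be beyond it. We show that it can make this choice.

Fix any Finsler energy on the $n$-torus, $n\ge2$, a bound on the potential and its first $k\ge2$ derivatives, and a random initial state that has a density and has kinetic energy in a fixed range $[\eta,\Lag_{\max}]$ with $\eta>0$. For all $\beta_0,\delta>0$ we construct a single geometric fabric that works for every such potential and every constant linear damping coefficient in $(0,\beta_0]$. With probability at least $1-\delta$, the system settles at most $C\beta_0^{k/(n-1)}$ above the lowest point that its initial energy can reach with margin $\eta$. No fabric achieves a better exponent, and in general $\delta$ cannot be zero.

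The bending is essential. Under constant linear damping and a Liouville-uniform launch, there is a finite family of potentials that one geometric fabric minimizes exactly with probability $1-\delta$ when the damping is weak, while every unbent Riemannian or Finsler system fails on some member with probability $1-\delta$. The construction proves existence. We do not bound the size or the gains of the fabric.
\end{abstract}

\section{Introduction}

The simplest way to give a robot a task is to give it a potential. An attractor pulls it toward the goal, barriers push it away from obstacles, and a damper brings it to rest \cite{khatib}. The weakness of this design is well known: the sum of these terms has local minima, and the robot stops in them \cite{koren}. The usual remedies compute a better potential for each task, or add a planner, or add noise.

Ratliff and Van Wyk \cite{source} argue that behavior shared by many tasks belongs in the underlying dynamics. They call an energy-conserving second-order system a \emph{fabric}, and they picture a path consistent, or \emph{geometric}, fabric as a road network across which each task's policy steers. Their convergence results say that the fabric does not prevent the system from reaching the zero set of the policy. For a potential, that set contains every local minimum. This leaves open how much of the task the road network can take over. In particular, can one network, laid down before the potential is known, lead the system to the right minimum?

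A geometric fabric has very little to work with. It does no work. It has no clock and no internal state. The curvature it commands depends only on position and heading, so it sees neither the potential nor the speed. We prove that this is nevertheless enough. Let $\psi^*_\eta$ be the lowest value of the potential $\psi$ that can be reached from the initial position while staying $\eta$ below the initial total energy. On a torus of dimension $n\ge2$, for potentials with $k\ge2$ uniformly bounded derivatives and constant linear damping at most $\beta_0$, one geometric fabric guarantees
\begin{equation}\label{eq:headline}
\lim_{t\to\infty}\psi(\q(t))\le\psi^*_\eta+C\beta_0^{k/(n-1)}
\end{equation}
for every potential in the class. The guarantee holds with probability as close to one as we like over a random launch that has a density and has kinetic energy between $\eta$ and a fixed maximum. No fabric can cross a barrier higher than its energy. So, up to the margin $\eta$, energy is the only obstruction that remains as the damping becomes weak.

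The proof takes the road network literally. Along a short stretch where the fabric does not steer, the task force deflects the system slightly. If several roads begin at the end of that stretch, the deflection decides which one the system enters. From then on, the road it occupies is a record of the force it felt. A branching network of such roads can survey the potential and deliver the system to the best point found.

\subsection{Related work}

Optimization fabrics \cite{optfabrics} and geometric fabrics \cite{gf} were introduced with guarantees of local optimization; see Theorem IV.4 of \cite{gf}. The results of \cite{source} are local in the same sense. Theorem IV.5 of \cite{gf} shows that an \emph{unforced} fabric can follow any geometry of paths, and the experiments in that paper favor bent over unbent Finsler systems. Learned fabrics appear in \cite{ngf}. In practice, deadlocks and local minima of fabrics and related reactive policies are handled by forward simulation or by additional learned components \cite{bakker,meijer}. Our results concern one fabric \emph{forced} by a whole class of potentials, and they prove a separation between bent and unbent systems.

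Navigation functions \cite{rimon} remove spurious minima by building the potential from the known obstacles and goal. The recent feedback method of Huang, Kalise and Kouhkouh \cite{huang} reaches global minimizers by first solving a Hamilton--Jacobi--Bellman equation for the objective. Both redo a global computation for each task. Randomized potential field planners \cite{barraquand} and annealed diffusions \cite{geman} use random motion to climb out of wells. Gyroscopic forces have long been used to steer around obstacles without doing work \cite{chang}. Deterministic dynamics for global optimization include Griewank's search trajectories \cite{griewank}, the heavy ball with friction \cite{attouch}, adaptive friction \cite{karoni} and memristive networks \cite{caravelli}. Griewank's trajectories curve in proportion to the normal gradient divided by the height above a target level, which resembles the forcing term in our path equations. We are not aware of an earlier guarantee like \eqref{eq:headline} for a zero-work term that is independent of the objective.

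Several ingredients of the proof are borrowed. Chaining funnels is the sequential composition of Burridge, Rizzi and Koditschek \cite{burridge}. That a continuous state can carry a message or a computation goes back at least to \cite{witsenhausen,moore}. Zhang and Zhang \cite{zhang} observed that energy-conserving forces which compress phase volume can act as Maxwell's demon, and our fabric is a force of that kind. A continuous device cannot make every discrete decision in bounded time \cite{lamport}, which we work around with shifted grids as in \cite{hochbaum}. Grid interpolation and hidden bumps are the standard tools for the oracle complexity of global optimization \cite{novak}. The uniform volume contraction of damped Hamiltonian flow, which drives Section~\ref{sec:unbent}, is used to compute phase volumes in \cite{rotskoff}.

\subsection{A note on the setting}

The configuration space is the torus $Q=\R^n/\Z^n$ with $n\ge2$, as for an arm with $n$ revolute joints. We write $|\cdot|$ for the Euclidean norm and $\partial\psi$ for the gradient. A \emph{Finsler energy} $\Lag(\q,\qd)$ is smooth for $\qd\ne\zero$, is positively homogeneous of degree 2 (HD2) in $\qd$, and has a positive definite tensor $\M=\partial^2_{\qd\qd}\Lag$. The kinetic energy of a mechanical system is an example. We write $F=\sqrt{2\Lag}$ for the Finsler norm, $\p=\M\qd$ for the momentum, and $\M\qdd+\mxi=\zero$ for the Euler--Lagrange equations.

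A \emph{fabric} with energy $\Lag$ is a system $\qdd=\wt{\h}(\q,\qd)$ whose \emph{bending force} $\bb=\M\wt{\h}+\mxi$ is locally Lipschitz and satisfies $\qd^T\bb=0$. It is \emph{geometric} if $\bb$ is HD2 and \emph{unbent} if $\bb=\zero$. We force it with a potential and with the path consistent damper of \cite{source}:
\begin{equation}\label{eq:forced}
\qdd=\wt{\h}(\q,\qd)-\M^{-1}\partial\psi(\q)-\beta\qd .
\end{equation}
Throughout, $\beta$ is a constant. Since $\M$ may be undefined at $\qd=\zero$, we read \eqref{eq:forced} in momentum form,
\begin{equation}\label{eq:momentum}
\qd=\partial_{\p}\Lag^*,\qquad
\dot{\p}=-\partial_{\q}\Lag^*+\bb-\partial\psi-\beta\p ,
\end{equation}
where $\Lag^*$ is $\Lag$ expressed in $(\q,\p)$. The right side is locally Lipschitz whenever $\partial\psi$ is. The total energy is $\Ham=\Lag+\psi$.

A \emph{pose} is a position together with a heading, $\z=(\q,\uu)\in X=Q\times S^{n-1}$. A \emph{steering field} is a Lipschitz map $\kappa:X\to\R^n$ with $\uu^T\kappa=0$. It defines the HD2 generator $\h=|\qd|^2\kappa(\q,\qd/|\qd|)$. Energization \cite{gf,source} turns this generator into the geometric fabric
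\begin{equation}
\wt{\h}_\kappa=\h-\frac{\qd^T(\M\h+\mxi)}{\qd^T\M\qd}\,\qd .
\end{equation}

\subsection{Overview}

Section~\ref{sec:limits} establishes what no fabric can do. None descends below the lowest accessible value (Lemma~\ref{lem:settle}), and none improves the exponent in \eqref{eq:headline} (Theorem~\ref{thm:lower}). A geometric fabric must also fail on some open set of launches (Proposition~\ref{prop:exceptions}).

Section~\ref{sec:network} builds the road network. Lemmas~\ref{lem:funnel} and~\ref{lem:switch} supply its two parts, a funnel and a switch. Theorem~\ref{thm:realize} assembles them into a fabric that carries out any finite search based on measurements of the force.

Section~\ref{sec:main} designs the search. The fabric can only measure the ratio of force to kinetic energy, and the energy drains at an unknown rate. Lemma~\ref{lem:identify} shows that traveling every road twice removes the resulting ambiguity. The main result, Theorem~\ref{thm:main}, follows.

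Section~\ref{sec:unbent} shows that in an unbent system every well keeps a fixed share of the launches (Theorem~\ref{thm:unbent}), and derives the separation in Corollary~\ref{cor:separation}. Section~\ref{sec:numerical} discusses what the results do and do not imply for implementation.

\section{The Limits Set by Energy}\label{sec:limits}

We fix a Finsler energy $\Lag$, an integer $k\ge2$, and numbers $K>0$ and $0<\eta<\Lag_{\max}$. Together with $n$, we call these the \emph{fixed data}.

\begin{definition}[Potentials and launches]
The class $\Psi$ consists of all $\psi\in C^{k-1}(Q)$ with $|\psi|\le K$ whose partial derivatives of orders $0,\dots,k-1$ are $K$-Lipschitz. A \emph{launch distribution} is an absolutely continuous probability measure $\mu$ on the states with $\eta\le\Lag\le\Lag_{\max}$.
\end{definition}

By the Arzel\`a--Ascoli theorem, $\Psi$ is compact in $C^1$.

\begin{definition}[Accessible value]
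Consider an initial state with total energy $\Ham_0$. Let $\Omega_\eta$ be the set of points joined to its position by a path in $\{\psi\le\Ham_0-\eta\}$, and let $\psi^*_\eta=\inf_{\Omega_\eta}\psi$. Define $\Omega_0$ and $\psi^*_0$ in the same way with margin zero.
\end{definition}

If $\Ham_0\ge\max\psi+\eta$, then $\psi^*_\eta$ is the global minimum. The first lemma is the standard energy argument.

\begin{lemma}\label{lem:settle}
For any fabric, any $\psi\in\Psi$ and any $\beta>0$, solutions of \eqref{eq:forced} exist for all real $t$. The limit $\psi_\infty=\lim_{t\to\infty}\psi(\q(t))$ exists, is a critical value of $\psi$, and satisfies $\psi^*_0\le\psi_\infty\le\Ham(t)$ for all $t$.
\end{lemma}
\begin{proof}
The bending force does no work, so
\begin{equation}\label{eq:balance}
0\ge\dot{\Ham}=-2\beta\Lag\ge-2\beta(\Ham-\min\psi).
\end{equation}
Sublevel sets of $\Ham$ are compact, so solutions are complete in both directions. By LaSalle's principle they approach the set where $\p=\zero$ and $\partial\psi=\zero$. Hence $\psi(\q(t))$ tends to $\inf_t\Ham(t)$, which is a critical value. For $t\ge0$ the path stays in $\Omega_0$.
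\end{proof}

Damping also limits how far the system travels, and therefore how much of the potential it can feel.

\begin{theorem}[Limit on the rate]\label{thm:lower}
There is a $c>0$, depending only on the fixed data, with the following property. For every fabric with energy $\Lag$, geometric or not, every $\beta\in(0,1]$ and every launch distribution, some smooth $\psi\in\Psi$ has
\[
\psi_\infty\ge\psi^*_\eta+c\,\beta^{k/(n-1)}
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}
First take $\psi=0$. Then $\Lag$ decays like $e^{-2\beta t}$, so every path has length $O(1/\beta)$. The points within distance $r$ of the path are covered by $O(1+1/(\beta r))$ balls of radius $2r$, and so have volume $O(r^n+r^{n-1}/\beta)$. Take $r=c_0\beta^{1/(n-1)}$, with $c_0\le1/4$ so small that this volume is at most $1/2$. By Fubini's theorem there is a point $\q_*$ such that, with probability at least $1/2$, the path stays farther than $r$ from $\q_*$.

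Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1=\chi(\zero)$. For a small constant $c'$, the potential $\psi=-c'r^k\chi((\q-\q_*)/r)$ lies in $\Psi$. The solutions that stayed away from $\q_*$ are also solutions for this potential, and they have $\psi_\infty=0$. They also have $\Ham_0-\eta\ge0=\max\psi$, so $\psi^*_\eta=-c'r^k$.
\end{proof}

The next proposition explains why the main theorem allows a small probability of failure.

\begin{proposition}\label{prop:exceptions}
Consider any geometric fabric, any $\beta>0$, and any $\psi\in\Psi$ with $\eta+\max\psi-\min\psi<\Lag_{\max}$. Let $\Omega$ be a connected component of a sublevel set $\{\psi<c\}$. There is a nonempty open set of states with $\eta<\Lag<\Lag_{\max}$ and $\psi^*_\eta=\min\psi$ whose paths eventually remain in $\Omega$.
\end{proposition}
\begin{proof}
Let $\mathcal A$ be the set of states whose energy stays bounded as $t\to-\infty$. By LaSalle's principle in reverse time, their momenta tend to zero. So $\mathcal A$ is the largest invariant subset of $\{\Ham\le\max\psi\}$, and it is compact. Since $\bb$ is HD2, the divergence of \eqref{eq:momentum} is $-n\beta+O(|\p|)$. The Jacobian of the backward flow therefore tends to infinity almost everywhere on $\mathcal A$. Its integral over $\mathcal A$ always equals the volume of $\mathcal A$, so Fatou's lemma shows that $\mathcal A$ is a null set.

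The set $\{\q\in\Omega,\ \Ham<c\}$ is open and forward invariant. Choose a point in it that has $\Lag<\eta$ and lies outside $\mathcal A$. Along its backward orbit $\Lag\to\infty$. So some state of that orbit has $\eta+\max\psi-\min\psi<\Lag<\Lag_{\max}$, and a small neighborhood of that state is the required set.
\end{proof}

\section{Encoding a Search in a Road Network}\label{sec:network}

We first rewrite \eqref{eq:forced} as an equation for paths. Take the fabric with steering field $\kappa+\zeta$, where $\kappa$ is the field we will design and $\zeta$ is a perturbation with $\sup|\zeta|\le1$. Let primes denote derivatives in Euclidean arclength $\sigma$, and let $s=\sqrt{2\Lag}$. Energization and damping both act along $\qd$, so neither affects the heading. This gives
\begin{equation}\label{eq:path}
\begin{gathered}
\q'=\uu,\qquad \uu'=\kappa+\zeta+\A(\q,\uu)\,\w,\\
\Ham'=-\beta sF(\q,\uu),
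\end{gathered}
\end{equation}
where
\[
\w=-\frac{\partial\psi(\q)}{s^2},\qquad
\A=F(\q,\uu)^2(\mathbf I-\uu\uu^T)\M(\q,\uu)^{-1}.
\]
The task affects the path only through $\w$.

To avoid the singularity at rest, fix a floor $\Lag_{\min}\in(0,\eta)$ and from now on define
\begin{equation}\label{eq:floor}
s(\q,\Ham)=\sqrt{2\max\{\Ham-\psi(\q),\ \Lag_{\min}\}} .
\end{equation}
For a launch with $\Lag\ge\eta$, the solution of this \emph{floored system} agrees with the true motion until $\Lag$ first falls to $\Lag_{\min}$.

A \emph{task} is a pair $(\psi,\beta)\in\Psi\times[0,1]$. Initial energies lie in $I=[-K,\Ham_{\max}]$, where $\Ham_{\max}=\Lag_{\max}+K$. On $\{\Ham\le\Ham_{\max}\}$, both $s$ and $\w$ are bounded and Lipschitz in $(\q,\Ham)$, uniformly over tasks. So floored solutions exist for all $\sigma\ge0$, and the \emph{load} $\f=\zeta+\A\w$ is bounded by a constant $D$. None of these bounds depends on $\kappa$. Constants in this section may depend on the fixed data and on $\Lag_{\min}$, but never on the task.

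\begin{definition}[Channels]
Let $\gamma:[0,\ell]\to Q$ be a smooth curve, and let $\E(x)$ be a smooth $n\times(n-1)$ frame such that $[\gamma_x,\E]$ is invertible. Subscripts $x$ denote derivatives. Fix a norm $\|\cdot\|$ on $\R^{n-1}$. Assign to $(x,\y,\g)$ the pose with
\[
\q=\gamma+\E\y,\qquad
\uu=\frac{\gamma_x+\E_x\y+\E\g}{|\gamma_x+\E_x\y+\E\g|}.
\]
Suppose this map embeds $\{0\le x\le\ell,\ \|\y\|\le R_y,\ \|\g\|\le R_g\}$ in $X$, with $[\gamma_x+\E_x\y,\E]$ invertible throughout. Its image is then a \emph{channel}, with \emph{exit pose} $(\ell,\zero,\zero)$.
\end{definition}

If the \emph{lift} $(\gamma,\gamma_x/|\gamma_x|)$ is injective, the inverse function theorem shows that all sufficiently small radii give a channel. The curve $\gamma$ itself may cross itself. Along a solution inside a channel, $x$ increases at a rate bounded below, and
\begin{equation}\label{eq:channel}
\frac{d\y}{dx}=\g,\qquad \frac{d\g}{dx}=\f_0+\G(\kappa+\f).
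\end{equation}
Here $\f_0$ and $\G$ are smooth functions of $(x,\y,\g)$. The linear map $\G:\uu^\perp\to\R^{n-1}$ is invertible because $\g\mapsto\uu$ is a local diffeomorphism.

\begin{lemma}[Funnels]\label{lem:funnel}
Consider a channel and a number $\ell_1\in[0,\ell)$ with $2R_y<R_g(\ell-\ell_1)$. Choose $R_y'<R_y$ and $R_g'<R_g$, and call
\[
\{0\le x\le\ell_1,\ \|\y\|\le R_y',\ \|\g\|\le R_g'\}
\]
the \emph{mouth}. For every open neighborhood $V$ of the exit pose, there is a smooth steering field, compactly supported in the interior of the channel, with the following property. Under any load bounded by $D$, a solution that starts in the mouth stays in the channel until $x=\ell$, and is then in $V$.
\end{lemma}
\begin{proof}
Enlarge $R_g'$ so that $2R_y/(\ell-\ell_1)\le R_g'<R_g$. For $\rho>0$ let $\phi(x,\y)=-2\y/(\ell+\rho-x)$. Given a starting point $(x_0,\y_0,\g_0)$ in the mouth, the equation $d\bar{\y}/dx=\phi(x,\bar{\y})$ has the solution
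\[
\bar{\y}(x)=\Big(\frac{\ell+\rho-x}{\ell+\rho-x_0}\Big)^2\y_0 .
\]
Write $\bar{\g}=d\bar{\y}/dx$. Then $\|\bar{\y}\|\le R_y'$ and $\|\bar{\g}\|\le R_g'$, and both are $O(\rho)$ at $x=\ell$. Fix $\rho$ so that all these endpoints lie in a compact subset of $V$.

Let $\chi_2(\y,\g)$ be a smooth cutoff, compactly supported in the product of the open balls of radii $R_y,R_g$, and equal to one near the product $B$ of the closed balls of radii $R_y',R_g'$. For large $\Lambda$, let $\chi_1(x)\in[0,1]$ be smooth, compactly supported in $(0,\ell)$, and equal to one on $[1/\Lambda,\ell-1/\Lambda]$. Set
\[
\kappa=-\Lambda\chi_1\chi_2\,\G^{-1}\mathbf e,\qquad \mathbf e=\g-\phi(x,\y).
\]
While $\chi_2=1$, equation \eqref{eq:channel} gives $d\mathbf e/dx=-\Lambda\chi_1\mathbf e+O(1)$, with a constant independent of $\Lambda$. For $x_1\le x$ we have
\[
\exp\Big(-\Lambda\int_{x_1}^x\chi_1\Big)\le e^{2-\Lambda(x-x_1)} .
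\]
Let $\theta(x)$ denote the left side when $x_1=x_0$. Variation of constants gives $\mathbf e=\theta\,\mathbf e(x_0)+O(1/\Lambda)$. Thus $\int\|\mathbf e\|\,dx=O(1/\Lambda)$, and Gr\"onwall's inequality gives $\y=\bar{\y}+O(1/\Lambda)$. Since $\theta(x)(x-x_0)=O(1/\Lambda)$, we also get
\begin{align*}
\g&=\bar{\g}(x)+\theta\,\big(\g_0-\bar{\g}(x_0)\big)+O(1/\Lambda)\\
&=(1-\theta)\,\bar{\g}(x)+\theta\,\g_0+O(1/\Lambda).
\end{align*}
By convexity, $(\y,\g)$ stays within $O(1/\Lambda)$ of $B$. So for large $\Lambda$ it never leaves the set where $\chi_2=1$. Finally, $\theta(\ell)\to0$ uniformly as $\Lambda\to\infty$, so the endpoint lies in $V$.
\end{proof}

A funnel suppresses the effect of the task on the path. A switch lets the task act for a moment and then sorts the outcomes.

\begin{lemma}[Switches]\label{lem:switch}
Let $\z_*=(\q_*,\uu_*)$ be a pose and $\E$ an orthonormal frame of $\uu_*^\perp$. Use the channel coordinates of the line $\q_*+x\uu_*$, with the maximum norm. Let $J_1,\dots,J_l\subset\R^{n-1}$ be disjoint closed axis-parallel cubes. For every small $\lambda>0$ there are a \emph{box}
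\[
\{0\le x\le x_*,\ \|\y\|\le R,\ \|\g\|\le R\},\qquad x_*,R=O(\lambda),
\]
and distinct \emph{exits} $\z_1,\dots,\z_l$ on its face $x=x_*$, with the following property.

Given any open neighborhoods $V_i$ of the $\z_i$, there is a smooth steering field, compactly supported in the interior of the box, that sorts solutions as follows. Take any task and any $\zeta$ with $\sup|\zeta|\le\lambda$. If a floored solution starts in the \emph{entrance} $\{x=0,\ \|\y\|,\|\g\|\le\lambda^2\}$, and its \emph{measurement} $\mathbf a=\E^T\A(\z_*)\w$ at that moment lies in $J_i$, then it stays in the box until $x=x_*$, and is then in $V_i$.
\end{lemma}
\begin{proof}
Let $\kappa=0$ for $0\le x\le\lambda$. In these coordinates $\g=\E^T\uu/\uu_*^T\uu$, so on that stretch $d\g/dx=\E^T\f+O(\|\g\|)$. The pose stays within $O(\lambda)$ of $\z_*$, and $\w$ changes by $O(\lambda)$. Hence, at $x=\lambda$,
\begin{equation}\label{eq:coast}
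\|\y\|\le C_0\lambda^2,\qquad \|\g-\lambda\mathbf a\|\le C_0\lambda^2
\end{equation}
for a constant $C_0$.

Let $J_i$ have center $\mathbf a_i$ and half side $t_i$. Choose $t>0$ so that the closed concentric cubes of half side $t_i+2t$ are still disjoint. The $i$th channel starts at $\q_*+\lambda\uu_*$, has constant tangent $\uu_*+\lambda\E\mathbf a_i$ and frame $\E$, and has
\[
R_y=2C_0\lambda^2,\quad R_g=\lambda(t_i+2t),\quad \ell=3C_0\lambda/t .
\]
Its slope coordinate is $\g-\lambda\mathbf a_i$, so these channels are disjoint. Each satisfies $2R_y<R_g\ell$. Give it the mouth with $\ell_1=0$, $R_y'=C_0\lambda^2$ and $R_g'=\lambda(t_i+t)$. When $C_0\lambda\le t$, inequality \eqref{eq:coast} places every solution with $\mathbf a\in J_i$ in the $i$th mouth. Put $x_*=\lambda+\ell$, let the $\z_i$ be the exit poses of the channels, and take $R$ to be a large multiple of $\lambda$. Now apply Lemma~\ref{lem:funnel} in each channel.
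\end{proof}

We next describe the searches that a fabric can carry out.

\begin{definition}[Plans and runs]
A \emph{plan} with $N$ steps is any rule that assigns a displacement $\dd_i\in\R^n$, $|\dd_i|\le1$, to a starting point $\q_0$ and readings $\wh{\w}_0,\dots,\wh{\w}_i\in\R^n$, for $0\le i<N$. The rule need not be continuous.

Fix a task and an initial condition $(\q,\uu,\Ham_0)$. A \emph{$\Delta$-run} is a polygon with vertices $\q_{i+1}=\q_i+\dd_i$ produced by the plan, subject to three conditions. It starts within $\Delta$ of $\q$. Its energy starts at $\Ham_0$ and obeys $\Ham'=-\beta sF$ along the polygon. Each reading $\wh{\w}_i$ is within $\Delta$ of the value of $\w$ at the $i$th vertex.

A floored solution \emph{follows} the run if there is a $\sigma_*$ such that each $(\q(\sigma),\Ham(\sigma))$ with $\sigma\le\sigma_*$ is within $\Delta$ of a position and energy attained together on the run, and $|\q(\sigma)-\q_N|\le\Delta$ for all $\sigma\ge\sigma_*$.
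\end{definition}

\begin{theorem}[Fabrics carry out plans]\label{thm:realize}
For every plan and all $\Delta,\delta>0$ there are a smooth steering field $\kappa$ and a $\zeta_0>0$ with the following property. For every task and every perturbation with $\sup|\zeta|\le\zeta_0$, the floored solution follows some $\Delta$-run, for all initial conditions outside a fraction $\delta$ of the volume of $X\times I$.
\end{theorem}
\begin{proof}
\emph{Step 1: decision trees.} Fix three distinct headings $\uu^1,\uu^2,\uu^3$, with orthonormal frames $\E^j$ of their orthogonal complements. The kernel of $\A(\q,\uu^j)$ is the line spanned by the momentum of $\uu^j$. The Legendre map is injective and positively homogeneous, so the three momenta lie on distinct rays, and hence not on one line. The three measurements $(\E^j)^T\A(\q,\uu^j)\w$ therefore determine $\w$, through a linear left inverse that is bounded uniformly in $\q$. Choose $\tau>0$ so that an error of at most $\tau$ in each measured coordinate causes an error of at most $\Delta$ in $\w$.

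A run needs $3N$ measurements. Fix an integer $m\ge2$ with $3N(n-1)/m\le\delta/6$, and call $\omega\in\{0,\dots,m-1\}^{3N}$ a \emph{label}. Under label $\omega$, we round the $l$th measurement to the center of its cell in the grid of half-open cubes of side $\tau$, shifted by $\tau\omega_l/m$ in every coordinate. Measurements are bounded, so finitely many cells suffice. A starting point and a label thus turn the plan into a finite decision tree. Its internal nodes have poses $(\q_i,\uu^j)$ and one child per cell. Its leaves have poses $(\q_N,\uu^1)$. Each edge carries a displacement, which is zero or some $\dd_i$.

Given a task and $\Ham_0$, exact measurements along the polygon select one branch, the \emph{ideal run}. Call it \emph{ambiguous} if some measured coordinate is within $\tau/(3m)$ of a wall of its grid. The $l$th measurement does not depend on $\omega_l$, and each of its $n-1$ coordinates is that close to a wall for at most one value of $\omega_l$. So for each starting point, task and $\Ham_0$, at most a fraction $\delta/6$ of the labels are ambiguous.

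\emph{Step 2: collectors.} Let $\epsilon\in(0,1/2)$ be small. Step 6 says how small, in terms of quantities that are already fixed. Partition $Q$ into cubes $P$ of diameter at most $\epsilon$, with centers $\q_P$.

A channel around a unit-speed straight segment, with a constant orthonormal normal frame and the Euclidean norm, is the product of a solid cylinder in $Q$ and a cap in $S^{n-1}$. By Vitali's covering theorem, finitely many disjoint small closed caps cover as much of the sphere as we wish. For each cap, consider the cylinders along its central direction with $\ell_1=(1-\delta')\ell$ and $R_y=R_g(\ell-\ell_1)/3$, where $\delta'>0$ is small. These cylinders are homothetic. So, again by Vitali's theorem, finitely many disjoint small ones cover as much of the interior of each $P$ as we wish.

Taking $R_y',R_g'$ close to $R_y,R_g$, we obtain finitely many disjoint channels whose mouths cover all but a fraction $\delta/3$ of $X$. We call them \emph{collectors}. We may take each to have diameter at most $\epsilon$, slope radius at most one, and volume at most $m^{-3N}$ times that of its cell $P\times S^{n-1}$. After small translations, their exit poses have distinct positions.

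Within each cell, label the collectors one at a time, always using a label whose total volume so far is least. Each label then receives at most a fraction $2m^{-3N}$ of the cell. Give each collector its own copy of the tree for $\q_P$ and its label. For each task and each $\Ham_0$, the collectors with ambiguous ideal runs fill at most a fraction $\delta/3$ of $X$.

\emph{Step 3: nodes and provisional roads.} Precede each tree by a root at the exit pose of its collector, joined to the first node by an edge of displacement zero. Add a loop of displacement zero at each leaf. The collectors are disjoint compact sets of diameter at most $\epsilon$, so their complement is open and comes within $2\epsilon$ of every pose. Move each node other than the roots by at most $2\epsilon$ into that complement, so that all nodes have distinct positions. Give each measuring node an orthonormal normal frame within $O(\epsilon)$ of its $\E^j$.

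For each edge with displacement $\dd$, choose a smooth regular curve $\gamma:[0,1]\to Q$ from the pose of its tail to the pose of its head with
\begin{equation}\label{eq:road}
\int_0^1|\gamma_x-\dd|\,dx<10\epsilon .
\end{equation}
A straight segment with very short turns at its ends will do, and for a loop we use a short closed curve. Since $n\ge2$, we can arrange that each curve meets node positions only at its ends.

\emph{Step 4: boxes and roads.} Place a box from Lemma~\ref{lem:switch} at every node. At a measuring node, the cubes $J_i$ are the closed grid cells with a layer of thickness $\tau/(6m)$ removed from every side. At a root or a leaf, use one cube that contains all possible measurements. Take the boxes so small that they are disjoint, have diameter at most $\epsilon$, and are crossed in arclength at most $2\epsilon$. We also require that they avoid the collectors, except that a root box touches the end face of its own collector.

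Move the start of each curve to the exit that belongs to its edge. Move the end of each loop to a pose in the relative interior of the leaf's entrance, other than its center. These changes can be made $C^1$-small by shrinking the boxes, so \eqref{eq:road} persists. Near either end of a curve, the $x$ coordinate of the adjacent box increases strictly, and elsewhere the curve stays away from all node positions. So, for small boxes, the lifted curves meet boxes only at their endpoints. All these endpoints are distinct.

We now separate the lifts. The multijet transversality theorem \cite[Ch.~II]{gg} states that the maps whose pairs of jets at distinct points are transverse to a given submanifold are dense in the Whitney $C^\infty$ topology. Apply it to the disjoint union of the open parameter intervals. Equality of two poses is a condition of codimension $2n-1\ge3$ on a pair of 1-jets, and there are only two parameters, so transversality means that it never occurs. A sufficiently small Whitney perturbation keeps the jets at the ends, keeps \eqref{eq:road}, and keeps the open arcs out of the boxes. The lifts are now injective and pairwise disjoint. Call them the \emph{roads}, and let $\mathcal R\subset X$ be their union.

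\emph{Step 5: the steering field.} Use Lemma~\ref{lem:funnel} to funnel the mouth of each collector into the entrance of its root. Let $\kappa_{\mathrm{col}}$ be the sum of these fields. Roads may pass through collectors, and we must show that this disturbs few solutions.

With steering field $\kappa_{\mathrm{col}}$ and $\zeta=0$, the floored system is bounded and Lipschitz, uniformly over tasks. Suppose one of its solutions comes within $3\rho$ of $\mathcal R$ for some $\sigma\le1$. Then it is within $O(\rho)$ of $\mathcal R$ at one of the $O(1/\rho)$ multiples of $\rho$ in $[0,1]$. That neighborhood of $\mathcal R$ has volume $O(\rho^{2n-2})$ in $X$. For $\sigma\le1$, energies stay in a bounded interval and the inverse flow maps are uniformly Lipschitz. So the initial conditions of such solutions have volume $O(\rho^{2n-3})$. Fix $\rho$ so that, for every task, they form at most a fraction $\delta/3$ of $X\times I$. Call them \emph{obstructed}.

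Along each road choose a frame $\E(x)$ that spans, at each end, the hyperplane of the adjacent box face. Such a frame exists: interpolate between the two face normals through covectors that are positive on $\gamma_x$, and frame their kernels. Thicken each road to a channel with $2R_y<R_g$, and give it a mouth with $\ell_1=0$. For small radii, these channels are disjoint, lie within $\rho$ of $\mathcal R$, and meet boxes only in their end faces. Also, every path through a channel satisfies \eqref{eq:road} with $d\q/dx$ in place of $\gamma_x$.

Use Lemma~\ref{lem:funnel} to funnel each road into the entrance at its head. Use Lemma~\ref{lem:switch} to deliver each exit into the mouth of its road. Let $\chi$ be a smooth function that is zero within $\rho$ of $\mathcal R$ and one beyond $2\rho$, and set
\[
\kappa=\chi\,\kappa_{\mathrm{col}}+\sum\kappa_{\mathrm{road}}+\sum\kappa_{\mathrm{box}} .
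\]
In each box and each road channel, $\kappa$ equals the field designed for it. In a collector, $\kappa=\kappa_{\mathrm{col}}$ beyond distance $2\rho$ from $\mathcal R$.

Take $\zeta_0\le1$ smaller than the $\lambda$ of every box. By Gr\"onwall's inequality we may also take it so small that adding $\zeta$ to $\kappa_{\mathrm{col}}$ moves solutions by less than $\rho$ for $\sigma\le1$.

\emph{Step 6: verification.} Fix a task. Discard the initial conditions that lie in no collector's mouth, those with an ambiguous ideal run, and the obstructed ones. This removes at most a fraction $\delta$. Any other solution crosses its collector in arclength at most $2\epsilon<1$, stays more than $2\rho$ from $\mathcal R$ while doing so, and reaches the entrance of its root.

We show by induction that it then takes the branch of the ideal run. Suppose it has done so up to some node. Parametrize its path $\q$ and the ideal polygon $\bar{\q}$ on a common interval, using $x$ along each road and holding $\bar{\q}$ still in the collector and the boxes. With dots for derivatives in this parameter, \eqref{eq:road} gives
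\[
\int|\dot{\q}-\dot{\bar{\q}}|=O(N\epsilon),\qquad \int|\dot{\bar{\q}}|\le N .
\]
The two paths start within $\epsilon$ of each other. Both energies start at $\Ham_0$ and satisfy $\dot{\Ham}=-\beta s(\q,\Ham)F(\q,\dot{\q})$. Therefore
\[
|\dot{\Ham}-\dot{\bar{\Ham}}|\le C|\dot{\q}-\dot{\bar{\q}}|
+C\big(|\q-\bar{\q}|+|\Ham-\bar{\Ham}|\big)|\dot{\bar{\q}}| .
\]
Gr\"onwall's inequality gives $|\q-\bar{\q}|+|\Ham-\bar{\Ham}|\le C_N\epsilon$, where $C_N$ depends on neither $\epsilon$ nor the network. After enlarging $C_N$, the measurement at the present node is also within $C_N\epsilon$ of the ideal one. We choose $\epsilon$ in Step 2 so that $C_N\epsilon\le\tau/(6m)$ and $(C_N+20)\epsilon\le\Delta$. The ideal run is not ambiguous, so the actual measurement lies in the cube $J_i$ of the same cell. This completes the induction.

The ideal run is a $\Delta$-run, and the solution stays within $\Delta$ of it until it reaches the leaf. After that it passes through the leaf's box and loop forever, within $\Delta$ of $\q_N$.
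\end{proof}

\begin{remark}
The labels are the reason that one fabric works for every task. Any single set of thresholds is ambiguous for some potential. The fine detail of the launch selects a set of thresholds, and no potential is ambiguous for more than a few of them.
\end{remark}

\section{Reaching the Lowest Accessible Point}\label{sec:main}

It remains to design a plan. Constants in this section depend only on the fixed data. Set
\[
\nu=\frac{\eta^2}{160\,\Lag_{\max}},\qquad s_{\max}=\sqrt{2(\Lag_{\max}+2K)} .
\]
We will take $\Lag_{\min}\le\nu$, and we always have $s\le s_{\max}$. Choose $r_0\le1/4$, the reciprocal of an integer, with $4K\sqrt n\,r_0\le\nu$. The points of $r_0\Z^n/\Z^n$ are the \emph{coarse nodes}, and the closed cubes of side $r_0$ centered at them are the \emph{coarse cubes}. A \emph{region} $U$ is a nonempty union of coarse cubes that is connected through shared faces.

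Let $r=r_0/(2j)$ for an integer $j\ge k$. The edges of the grid $r\Z^n/\Z^n$ that lie in $U$ form a connected graph $\Gamma$ of total length at most $nr^{1-n}$. From each coarse node of $U$, fix a closed walk that traverses every edge of $\Gamma$ exactly twice. We call it the \emph{tour}.

A triple $(\psi,\beta,\Ham_1)\in\Psi\times[0,1]\times I$ is \emph{admissible} if the energy that starts at $\Ham_1$ and obeys $\Ham'=-\beta sF$ along the tour keeps $\Ham-\psi\ge\nu$. Its \emph{signal} is the function $\w(\sigma)$ along the tour. The admissible triples form a compact set, with the $C^1$ topology on $\Psi$. Their signals are uniformly Lipschitz and depend continuously on the triple in the uniform norm.

\begin{lemma}[The signal locates the minimum]\label{lem:identify}
There is a constant $C_1$ such that, for each $r$ as above, some $\Delta_1>0$ has the following property. Suppose that on the tour of a region $U$ two admissible triples $(\psi,\beta,\Ham_1)$ and $(\wh{\psi},\wh{\beta},\wh{\Ham}_1)$ have signals uniformly within $\Delta_1$. Then every minimizer $\wh{\q}$ of $\wh{\psi}$ over $U$ satisfies
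\[
\psi(\wh{\q})\le\min_U\psi+C_1r^k .
\]
\end{lemma}
\begin{proof}
First suppose that the signals are equal. Write $\alpha=\w^T\uu$ and $F=F(\q,\uu)$ along the tour. Differentiating $s^2=2(\Ham-\psi)$ gives
\[
s'=\alpha s-\beta F,\qquad \wh{s}\,'=\alpha\wh{s}-\wh{\beta}F .
\]
The quantity $Y=\beta\wh{s}-\wh{\beta}s$ therefore satisfies
\[
Y'=\alpha Y,\qquad (\wh{s}/s)'=FY/s^2 .
\]
So $Y$ either vanishes identically or never vanishes, and $\wh{s}/s$ is either constant or strictly monotone.

Equal signals mean that $\partial\psi=(s/\wh{s})^2\,\partial\wh{\psi}$ along the tour. If $\partial\psi\ne\zero$ at some point of $\Gamma$, then $\wh{s}/s$ takes the same value at two visits to that point, so it is constant. Otherwise both gradients vanish on $\Gamma$. In either case $\partial\psi=\lambda\,\partial\wh{\psi}$ on $\Gamma$ for a constant $0<\lambda\le s_{\max}^2/(2\nu)$. Since $\Gamma$ is connected, there is a constant $c$ such that $\varphi=\psi-\lambda\wh{\psi}-c$ vanishes on $\Gamma$.

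Each point of $U$ lies in a cube of side $(k-1)r$ that contains a block of $k^n$ nodes of $\Gamma$. On that cube, $\varphi$ is within $O(r^k)$ of its Taylor polynomial of degree $k-1$. The polynomial is then $O(r^k)$ at the nodes of the block. By tensor product Lagrange interpolation it is $O(r^k)$ on the whole cube. Hence $|\varphi|\le C'r^k$ on $U$, which gives $\psi(\wh{\q})\le\min_U\psi+2C'r^k$.

Now take $C_1=2C'+1$. If no $\Delta_1$ worked for some tour, there would be pairs of admissible triples, with minimizers violating the conclusion, whose signals approach each other. A subsequence would converge to a pair with equal signals and a minimizer with $\psi(\wh{\q})\ge\min_U\psi+C_1r^k$. This contradicts the first case. For each $r$ there are finitely many tours, so one $\Delta_1$ serves for all of them.
\end{proof}

\begin{theorem}[One fabric for all potentials]\label{thm:main}
There is a constant $C$, depending only on $n,\Lag,k,K,\eta$ and $\Lag_{\max}$, with the following property. For all $\beta_0,\delta>0$ and every launch distribution $\mu$, there is a smooth steering field $\kappa$ such that, for every $\psi\in\Psi$ and every $\beta\in(0,\beta_0]$, the forced geometric fabric
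\[
\qdd=\wt{\h}_\kappa(\q,\qd)-\M^{-1}\partial\psi-\beta\qd
\]
satisfies
\[
\psi^*_0\le\psi_\infty\le\psi^*_\eta+C\beta_0^{k/(n-1)}
\]
outside a set of launches of probability at most $\delta$. The same holds for every steering field in some uniform neighborhood of $\kappa$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:settle}. Since $\psi_\infty-\psi^*_\eta\le2K$, it suffices to prove the upper bound when $\beta_0$ is below a constant.

\emph{Energy budget.} Let $c_1=s_{\max}\max_XF$. A run of length $\ell$ loses energy at most $c_1\beta_0\ell$. Let $\ell_0=\sqrt n\,r_0+2r_0^{1-n}$. Take $r=r_0/(2j)$ with $j$ the largest integer for which $4nc_1\beta_0r^{1-n}\le\nu/2$. For small $\beta_0$ we have $j\ge k$, $c_1\beta_0\ell_0\le\nu/2$, and
\begin{equation}\label{eq:r}
r\le2\,(8nc_1\beta_0/\nu)^{1/(n-1)} .
\end{equation}
Every run of our plan will have length at most $\ell_0+4nr^{1-n}$, and so will lose energy at most $\nu$.

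Set $\Lag_{\min}=\min\{\nu,r^k\}$, and let $\Delta\le\min\{r_0,r^k,\nu/(K+1)\}$ be small. The plan cuts all its moves into steps of length at most $\Delta$, and is padded with zero steps to a fixed number $N$. We describe it in two phases and analyze an arbitrary $\Delta$-run. Write $T(\q)=\Ham_0-\psi(\q)$. This function lies in $[\eta,\Lag_{\max}]$ at the launch position, is at least $\eta$ on $\Omega_\eta$, and changes by at most $\nu/2$ over a distance $2\sqrt n\,r_0$.

\emph{Phase 1: finding the accessible region.} The plan moves to a nearest coarse node $\cc_0$ and accepts it. Note that $T(\cc_0)\in[\eta/2,2\Lag_{\max}]$. It then makes a depth-first search along coarse grid edges. At each new node $\cc$ it estimates $T(\cc)/T(\cc_0)$ by
\[
\exp\Big(2\sum_i\wh{\w}_i^T\dd_i\Big),
\]
where the sum covers all steps since it first reached $\cc_0$. It accepts $\cc$ if the estimate is at least $\eta/(8\Lag_{\max})$. Otherwise it retreats at once. Each node is tested at most once, so the search returns to $\cc_0$ within total length $\ell_0$.

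We claim that every estimate is correct within a factor of two. For an estimate with that accuracy, a node with $T\ge\eta/2$ is accepted, and an accepted node has $T\ge\eta^2/(32\Lag_{\max})=5\nu$. Assume the claim for all earlier estimates. The run so far has stayed within $2\sqrt n\,r_0$ of accepted nodes. Along it, therefore, $T\ge4\nu$ and $\Ham-\psi\ge3\nu$, and
\[
\big|(\log T)'-2\w^T\uu\big|
\le K\Big|\frac1{\Ham-\psi}-\frac1T\Big|
\le\frac{Kc_1\beta_0\ell_0}{\nu^2}.
\]
On this part of the run, $\w$ has a Lipschitz constant that depends only on the fixed data. So the logarithm of the new estimate has error $O(\beta_0+\Delta)$. This is below $\log2$ for small $\beta_0$ and $\Delta$, which proves the claim by induction.

Let $U$ be the union of the cubes at accepted nodes. It is a region, and $T\ge4\nu$ on it. We check that $\Omega_\eta\subset U$. Join $\cc_0$ to the launch position by a shortest segment, and continue to any point of $\Omega_\eta$ by a path in $\Omega_\eta$. Every coarse cube that meets the combined path has its center within $2\sqrt n\,r_0$ of $\Omega_\eta$, so $T\ge\eta/2$ at that center. These cubes are connected through shared faces, because the cubes that contain any one point are. Hence the search visits and accepts all of them.

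\emph{Phase 2: locating the minimum.} The plan travels the tour of $U$ from $\cc_0$. It picks any admissible triple whose signal is within $\Delta$ of all the readings taken on the tour, and stops if there is none. It then picks a minimizer $\wh{\q}$ of that triple's potential over $U$. Finally, it moves along $\Gamma$ to a corner of a fine grid cube in $U$ that contains $\wh{\q}$, and from there straight to $\wh{\q}$. This phase stays in $U$ and has length at most $4nr^{1-n}$.

It follows that $\Ham-\psi\ge3\nu$ on the whole run. In particular, the true triple is admissible, and it fits the readings. So the plan does pick a triple, whose signal is uniformly within $O(\Delta)$ of the true one. For small $\Delta$, Lemma~\ref{lem:identify} gives
\begin{equation}\label{eq:end}
\psi(\q_N)\le\min_U\psi+C_1r^k\le\psi^*_\eta+C_1r^k .
\end{equation}

\emph{The fabric.} The volume $d\q\,d\uu\,d\Ham=d\q\,d\uu\,d\Lag$ on the set of launches does not depend on $\psi$, and $\mu$ is absolutely continuous with respect to it. So there is a $\delta'>0$ such that every set occupying at most a fraction $\delta'$ of $X\times I$ has probability at most $\delta$. Apply Theorem~\ref{thm:realize} to our plan with $\Delta$ and $\delta'$.

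Consider a floored solution that follows a $\Delta$-run. Up to $\sigma_*$ it has
\[
\Ham-\psi\ge3\nu-(K+1)\Delta>\Lag_{\min}.
\]
Since $\beta>0$, its energy decreases at a rate bounded below. So there is a first $\sigma>\sigma_*$ at which $\Ham-\psi=\Lag_{\min}$. Until then the floored solution is the true motion, and at that moment
\[
\Ham\le\psi(\q_N)+K\Delta+\Lag_{\min}\le\psi(\q_N)+(K+1)r^k .
\]
Lemma~\ref{lem:settle} bounds $\psi_\infty$ by this energy. Combining with \eqref{eq:end} and \eqref{eq:r} finishes the proof.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:main} together determine what fabrics can guarantee over $\Psi$. For damping $\beta\le1$ and any failure probability in $(0,1/2)$, the best worst-case bound on $\psi_\infty-\psi^*_\eta$ is of order exactly $\beta^{k/(n-1)}$. Geometric fabrics attain it, so path consistency costs at most a constant factor.

When the goal is separated in height from the other critical points, the system reaches it exactly.

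\begin{corollary}[Navigation]\label{cor:navigation}
Let $\epsilon>0$, take the fabric of Theorem~\ref{thm:main} with $C\beta_0^{k/(n-1)}<\epsilon$, and let $\beta\in(0,\beta_0]$. Suppose $\psi\in\Psi$ has a unique global minimizer $\q^*$ and no critical value in $(\min\psi,\min\psi+\epsilon)$. Outside a set of probability at most $\delta$, every launch with $\q^*\in\Omega_\eta$ converges to $\q^*$. No launch ever enters $\{\psi>\Ham_0\}$.
\end{corollary}
\begin{proof}
For these launches, $\psi_\infty$ is a critical value below $\min\psi+\epsilon$, so it equals $\min\psi$. Compactness and uniqueness give $\q(t)\to\q^*$. The last statement follows from \eqref{eq:balance}.
\end{proof}

In an artificial potential field, the obstacles are placed inside $\{\psi>\Ham_0\}$. One fabric then serves every arrangement of goal and obstacles whose potential meets the conditions of the corollary, however many spurious minima it has. Even the launches that miss the goal avoid the obstacles.

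\section{Forcing Unbent Fabrics}\label{sec:unbent}

One might hope that weak damping and a well-chosen metric would do the same job without any bending. They cannot. Let $\mu_\Lag$ be the Liouville volume $d\q\,d\p$, normalized to a probability on $\{\Lag\le\Lag_{\max}\}$, and let $\pi_\Lag$ be its marginal on $Q$.

\begin{theorem}[Every well keeps its share]\label{thm:unbent}
Let $\psi\in\Psi$ have $\min\psi=0$, let $0<c\le\Lag_{\max}$, and let $\Omega$ be a connected component of $\{\psi<c\}$. Launch the unbent fabric of $\Lag$ from $\mu_\Lag$. For every constant $\beta>0$, the path eventually remains in $\Omega$ with probability at least
\[
\int_\Omega\Big(1-\frac{\psi}{c}\Big)^{n/2}d\pi_\Lag .
\]
\end{theorem}
\begin{proof}
Let $V(\q)$ be the volume of $\{\p:\Lag^*(\q,\p)\le1\}$. By homogeneity, $\{\Lag\le\Lag_{\max}\}$ has volume $\Lag_{\max}^{n/2}\int_QV$, and $\pi_\Lag$ has density proportional to $V$. The set $\mathcal T=\{\q\in\Omega,\ \Ham<c\}$ is forward invariant and has volume $\int_\Omega(c-\psi)^{n/2}V$.

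Flow $\mathcal T$ backward for the time $t$ with $e^{2\beta t}=\Lag_{\max}/c$. By \eqref{eq:balance}, its image has $\Lag\le\Ham\le\Lag_{\max}$. When $\bb=\zero$, the locally Lipschitz field \eqref{eq:momentum} has divergence $-n\beta$. So the volume grows by the factor $e^{n\beta t}=(\Lag_{\max}/c)^{n/2}$. Every state in the image flows into $\mathcal T$. Dividing by the total volume gives the bound.
\end{proof}

The bound depends on neither $\beta$ nor $\Lag_{\max}$. Slower cooling and a faster launch both leave it unchanged.

\begin{corollary}[Bending is essential]\label{cor:separation}
For every $\delta\in(0,1)$ there are finitely many smooth potentials in $\Psi$, each with a unique global minimizer, such that the following holds for every Finsler energy $\Lag$ with launches drawn from $\mu_\Lag$.
\begin{enumerate}
\item For one of the potentials, and for every $\beta>0$, the unbent fabric converges to the minimizer with probability at most $\delta$.
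\item One geometric fabric with the same energy converges to the minimizer with probability at least $1-\delta$, for all of the potentials and all sufficiently small $\beta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose an integer $l$ and $\theta\in(0,1)$ with $(1-\theta)^{n/2}(1-1/l)\ge1-\delta$, and disjoint small closed balls $B_1,\dots,B_l\subset Q$. Let $\psi_i$ be smooth, equal to $\theta c$ outside $B_i$, and radial inside it. Going outward, it rises from $0$ at the center to $c$ at half the radius, with no critical point in between, and then falls monotonically to $\theta c$. Fix these shapes and take the scale $c$ so small that all $\psi_i\in\Psi$ and $(2c/\Lag_{\max})^{n/2}\le\delta/2$.

Some ball has $\pi_\Lag(B_i)\le1/l$. Theorem~\ref{thm:unbent}, applied to the outer component of $\{\psi_i<c\}$, gives the first statement.

The launches with $\Lag<2c$ have probability at most $\delta/2$. With $\eta=c$, all the others have $\Omega_\eta=Q$. Apply Corollary~\ref{cor:navigation} to $\mu_\Lag$ conditioned on $\Lag\ge2c$, with $\epsilon=\theta c$ and failure probability $\delta/2$. This gives the second statement.
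\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:unbent} uses only that $\bb$ has zero divergence in $\p$. It therefore also covers magnetic forces, which are linear in the velocity. Under constant linear damping, a fabric can beat the bound only if it fails to preserve Liouville volume. The theorem makes no claim about other damping laws.
\end{remark}

\section{Numerical Considerations}\label{sec:numerical}

Theorem~\ref{thm:main} holds on a uniformly open set of steering fields. Hence any family of Lipschitz functions that is uniformly dense in $C(X,\R^n)$ contains a suitable generator, after projection orthogonal to $\uu$. Feedforward networks with a standard universal approximation property are one example. Neither a recurrent state nor a description of the task is needed as an input. This is a statement about representation, and it does not say that training will find such a field.

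The particular field built here is not meant to be implemented. We give no bound on its curvature, on its number of roads, or on its tolerance $\zeta_0$, and we do not treat sensor noise. The theorem assumes a random launch with kinetic energy at least $\eta$, so it does not cover a start from exact rest. The margin $\eta$ may be arbitrarily small, at the price of a larger $C$. Finally, accuracy $\epsilon$ calls for damping of order $\epsilon^{(n-1)/k}$, which is very weak in high dimension. Theorem~\ref{thm:lower} shows that this last cost is unavoidable for a class as large as $\Psi$. Faster behavior requires prior experience that narrows the class.

\section{Conclusions}

Earlier theory showed that a geometric fabric can shape behavior without obstructing local descent. We have shown that the fabric can also decide where the descent ends. On a torus, for a bounded class of smooth potentials, a random launch and weak linear damping, one task-independent road network brings the system down, with high probability, to nearly the lowest level that its energy can reach with a fixed margin. Its error has the best possible order in the damping. Unbent Riemannian and Finsler systems have no such guarantee under the same damping law. The natural next question is how small such a fabric can be for the structured families of tasks that robots meet in practice.

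\end{document}
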